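# Sampling the Maximum of a Gaussian Process in Almost Linear Time via Recursive Localization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process regression (GPR) is often used through the maximum of a posterior sample over $n$ candidate inputs. Its mean is a global bound, its quantiles calibrate simultaneous credible bands, and its location is the Thompson sampling action. For a general kernel, known methods that approximate these quantities to arbitrary accuracy read all $n^2$ covariance entries. We show that this is unnecessary. For every fixed $\varepsilon>0$, an algorithm running in time $O(n^{1+\varepsilon})$ samples an approximate maximum and maximizer of any Gaussian vector, with error at most $\varepsilon$ times its Gaussian width. This gives $(1+\varepsilon)$-approximations of the width and of the critical value of a credible band, with no assumption on the kernel. The exponent is optimal up to $\varepsilon$. In contrast, estimating the width deterministically, or sampling the whole path to the same accuracy, requires $n^{2-O(\varepsilon)}$ entries.

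## Introduction

Gaussian process regression provides a joint distribution over the values of an unknown function. Many decisions depend on the largest of these values. A safety analysis needs the expected peak, a simultaneous credible band needs a quantile of the largest standardized error, and Thompson sampling needs the location of the peak of a random draw.

The standard approach simulates the process at all $n$ candidates and takes the maximum. This costs cubic time with a Cholesky factorization and at least quadratic time with iterative methods. Faster approaches need a structured kernel or ignore correlations, and chaining bounds lose a constant factor. To our knowledge, it has remained open whether the expected maximum for a general kernel can be approximated to arbitrary accuracy in almost linear time.

A simple example shows the difficulty. Suppose that most inputs fall into $\sqrt n$ equal groups, each sharing one standard normal value, while $n^{0.6}$ hidden inputs carry independent standard normal values. The hidden inputs determine the maximum. A Nyström approximation with $n^{0.01}$ columns explains almost none of the variance, and the maximum over $\sqrt n$ random inputs is too small by a constant factor.

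We settle the question with an algorithm that samples the maximum without sampling the path. Conditioning on a few values makes strong correlations sparse. The chance that a given input wins can then be estimated from small neighborhoods, which are handled recursively. Rejection sampling discards most inputs after very little work.

We also prove lower bounds showing that an almost linear algorithm must be randomized and cannot output the path.

## Background

### Gaussian Process Regression

On $n$ candidate inputs, a Gaussian process prior or posterior is a vector $X\sim\mathcal N(\mu,K)$. Write
$$X_j=\mu_j+\langle v_j,g\rangle,\qquad K_{ij}=\langle v_i,v_j\rangle,$$
where $g$ is standard Gaussian. The *Gaussian width* is $W=\mathbb E\max_j\langle v_j,g\rangle$.

An algorithm receives $\mu$ and may query entries of $K$. It is not given the vectors $v_j$. Queries, real arithmetic (including square roots, exponentials and logarithms), and uniform or normal draws have unit cost. For a posterior, the cost of one entry depends on the training set but not on $n$.

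We write $P_V$ for the orthogonal projection onto a subspace $V$, and $Q_V$ for the projection onto $V^\perp$. Matrix norms are operator norms unless marked $F$ for Frobenius.

### Chaining

Chaining approximates a process through nets in the kernel metric $|v_i-v_j|$. We need one net, together with Sudakov's inequality (Talagrand 2014): if $k$ of the vectors are pairwise at distance at least $\rho$, then $W\ge c_0\rho\sqrt{\ln k}$ for an absolute constant $c_0>0$.

A farthest-point net of size $n^\delta$ therefore leaves residuals with standard deviation $O(W/\sqrt{\delta\ln n})$. At this scale, misjudging probabilities by a small power of $n$ moves the maximum by only a small fraction of $W$.

## Related Work

Generic chaining determines $W$ up to a universal constant (Talagrand 2014). Ding, Lee, and Peres (2012) gave a deterministic polynomial-time constant-factor approximation, and Borst et al. (2021) constructed the corresponding chaining trees by convex optimization. Meka (2015) obtained a deterministic $(1+\varepsilon)$-approximation in time $n^{O_\varepsilon(1)}$. These algorithms use the entire covariance.

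In Bayesian optimization, Pleiss et al. (2020) sample through matrix-vector products, each quadratic for a general kernel. Wilson et al. (2020) reach linear cost when a feature expansion of the prior is available. The Gumbel sampler of Wang and Jegelka (2017) and the method of Menet et al. (2025) treat the coordinates as independent.

Sublinear algorithms are known for other tasks. Musco and Woodruff (2017) compute low-rank approximations of positive semidefinite matrices, and Czumaj and Sohler (2009) estimate the weight of a metric minimum spanning tree. Our early-stopping rule is related to the latter work and to the coverage estimator of Karp, Luby, and Madras (1989). Adler, Blanchet, and Liu (2012) use a related change of measure for Gaussian excursions, but simulate the whole discretized field.

Several other ingredients are borrowed. The net is that of Gonzalez (1985), built in the kernel metric as in Liu and Kok (2025). Decorrelation by conditioning appears in Nyström analysis (Drineas and Mahoney 2005) and correlation rounding (Barak, Raghavendra, and Steurer 2011). We also use path sampling (Gelman and Meng 1998), Langevin coupling with inexact gradients (Dalalyan and Karagulyan 2019), the semi-dual of entropic transport (Genevay et al. 2016), and the semigroup approach to chaos (Chatterjee 2014). Our contribution is a recursion that combines these tools while leaving most of the Gaussian vector undrawn.

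## Upper and Lower Bounds

We state the main results first and then develop the recursion. Appendix B contains complete proofs.

**Theorem 1 (Sampling the Maximum).** *For every $\varepsilon\in(0,1)$, there is a randomized algorithm that runs in time $O_\varepsilon(n^{1+\varepsilon})$ and returns a number $Y$ and an index $J$. For every $\mu$ and $K$, its output can be coupled with $X\sim\mathcal N(\mu,K)$ so that, with probability at least $1-\varepsilon$,*
$$|Y-\max_jX_j|\le\varepsilon W\qquad\text{and}\qquad X_J\ge\max_jX_j-\varepsilon W.$$

*Proof sketch.* Draw the process exactly on a net, soften the remaining maximum, and apply Theorem 5. See Appendix B.1. ∎

Thus $J$ is a near-maximizer of an exact posterior sample, although that sample is never produced.

**Theorem 2 (Global Bounds).** *Fix $\varepsilon\in(0,1)$ and $\alpha\in(0,1/2]$. In time $O_{\varepsilon,\alpha}(n^{1+\varepsilon})$, each of the following can be estimated with success probability at least $3/4$:*

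1. *$\mathbb E\max_jX_j$, to within $\varepsilon W$;*
2. *the $(1-\alpha)$-quantile $c_\alpha$ of $\max_j|X_j-\mu_j|/\sqrt{K_{jj}}$, to within $\varepsilon c_\alpha$, when all $K_{jj}>0$.*

*Proof sketch.* Use a constant number of samples from Theorem 1. See Appendix B.2. ∎

**Theorem 3 (Query Lower Bounds).** *Fix $\varepsilon\in(0,1/8)$, let $\mu=0$, and let $n$ be large. The following hold for the worst-case number of queries.*

1. *Estimating $W$ to within $\varepsilon W$ with probability $3/4$ requires at least $n/4$ queries.*
2. *Doing so deterministically requires more than $n^{2-8\varepsilon}$ queries.*
3. *Producing a vector $\hat X$ that can be coupled with $X$ so that $\|\hat X-X\|_\infty\le\varepsilon W$ with probability $3/4$ requires more than $n^{2-50\varepsilon^2}$ queries.*

*Proof sketch.* The hard instances hide a single nonzero coordinate or groups of equal coordinates. See Appendix B.3. ∎

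### Softened Maxima

Fix $B\ge1$ and $\delta>0$ with $1/\delta$ an integer. Put $N=\ln n$ and $R=\sqrt{BN}$.

Throughout, $n$ is large in terms of the fixed parameters. A quantity is *polynomially small* if it is at most $n^{-c}$, where $c>0$ depends only on those parameters. "With high probability" (w.h.p.) means outside an event of polynomially small probability.

An *instance* of size $m\le n$ is a family $(a_j,r_j)_{j\in I}$ with $|I|=m$, real numbers $a_j$, and vectors $|r_j|\le R$. Define
$$z_j(x)=e^{a_j+\langle r_j,x\rangle},\qquad Z(x)=\sum_{j\in I}z_j(x),\qquad G_x(j)=\frac{z_j(x)}{Z(x)},$$
and
$$F=\mathbb E\ln Z(g),\qquad p=\mathbb E\,G_g .$$
These are the softened expected maximum and the softened law of the maximizer.

We count work in *steps*. A step is a linear-algebra operation on $O(n^{6\delta})$ vectors of the current instance. Appendix C shows that each step takes time $O(n^{18\delta})$.

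For $\varepsilon\in(0,1)$, an *$\varepsilon$-sampler* uses at most $mn^\varepsilon$ steps and returns $(\hat F,J)$ such that:

- **(a)** $|\hat F-F|\le\varepsilon N$ w.h.p.;
- **(b)** for some polynomially small $\gamma$ and all $D\subseteq I$, the law $q$ of $J$ satisfies
$$q(D)\le n^\varepsilon p(D)+\gamma,\qquad p(D)\le n^\varepsilon q(D)+\gamma .$$

### Local Estimates

Call $i$ and $j$ *neighbors* if $|\langle r_i,r_j\rangle|>1$, allowing $i=j$. For a level $t$, let
$$p_i^t=\mathbb E\,\frac{z_i(g)}{e^t+Z(g)} .$$
When $t\ge F$, the term $e^t$ can stand in for the coordinates that a change of measure leaves nearly unaffected. This makes $p_i^t$ accessible through small instances.

**Theorem 4 (Local Estimate).** *Let $2\le\ell\le1/\delta$. Suppose that $\varepsilon$-samplers exist, for every $\varepsilon$, for instances of size at most $n^{(\ell-1)\delta}$. Fix $\eta\in(0,1)$, and consider an instance of size $m$ in which each index has at most $n^{(\ell-2)\delta}$ neighbors. Given $i$ and $t\ge F$, one can estimate $p_i^t$ within a factor $n^\eta$, with failure probability at most $n^{-3}$, in $mn^\eta$ steps.*

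*Proof sketch.* Express $\ln p_i^t$ through means under log-concave laws. Their Langevin diffusions equal a stationary Gaussian process plus a short shift. We approximate the shift by a combination of few vectors, so that only their neighbors matter. Recursive samples supply approximate subgradients. See Appendix B.4. ∎

### Global Sampling

**Theorem 5 (Sampler).** *For every $\varepsilon\in(0,1)$ and $1\le\ell\le1/\delta$, there is an $\varepsilon$-sampler for instances of size at most $n^{\ell\delta}$.*

*Proof sketch.* Use induction on $\ell$. Conditioning on random coordinates gives the sparsity needed in Theorem 4. A random candidate is then tested against subsets of doubling size. Its chance of surviving a subset of size $k$ is at most about $1/k$, which offsets the cost of the next test. See Appendix B.5. ∎

### Algorithm of Our Localization Method

**Algorithm 1: Sampler for $\ell\ge2$.** Set $\eta=\varepsilon^2/(600B)$.

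1. Let $V$ be spanned by $\lceil n^{6\delta}\rceil$ vectors $r_j$ chosen independently and uniformly. Draw $P_Vg$. Replace each $(a_j,r_j)$ by $(a_j+\langle r_j,P_Vg\rangle,\ Q_Vr_j)$.
2. Start at $t=\max_ja_j+(2+B)N$ and decrease $t$ by one repeatedly. At each level, run $\lceil mn^{2\eta}\rceil$ independent trials of the following form.
   - Draw $U$ uniformly from $[0,1]$. Generate a uniform ordering of $I$ as needed, with first element $i$.
   - For $k=0,\dots,\lceil\log_2m\rceil$, use Theorem 4 to estimate $p_i^t$ in the subinstance formed by the first $m_k=\min(2^k,m)$ indices. Reject as soon as an estimate is below $U$.
   - If the trial is never rejected, stop and return $(t,i)$.

If the budget of $mn^\varepsilon$ steps or a recursive size limit is exceeded, the algorithm returns an arbitrary answer.

For the local estimate, add an index $\star$ with $(a_\star,r_\star)=(t,0)$, which is not counted in $Z$. Let $\xi_u$ be a stationary Ornstein–Uhlenbeck process, $d\xi_u=-\xi_u\,du+\sqrt2\,d\mathcal B_u$. Only its projection onto a growing subspace $V$ is drawn. Given the current value $\xi$, define the instance
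$$\mathcal J(A,h,V)=\Big(a_j+\langle r_j,\,h+\sqrt{1-\tau}\,P_V\xi\rangle,\ \ (Q_V+\sqrt\tau P_V)r_j\Big)_{j\in A}.$$
The constants $\tau,k_*,\varepsilon_1,\varepsilon_2$ are chosen in Appendix B.4.

**Algorithm 2: One local run, with parameter $s\in[0,1]$.** Start with $h=r_i$, $V=\{0\}$ and $C=\{i\}$. For $k=0,\dots,k_*$, take $\xi=\xi_{k\tau}$ and do the following.

1. Let $A$ consist of $\star$ and all neighbors of members of $C$.
2. If $k=k_*$, return the value $\hat F$ from an $\varepsilon_1$-sampler on $\mathcal J(A,h,V)$.
3. Run the $\varepsilon_1$-sampler $\lceil n^{4\varepsilon_1}\rceil$ times on $\mathcal J(A,h,V)$. Then enlarge $V$ by the vectors $r_J$ of the returned indices.
4. Run the $\varepsilon_2$-sampler $\lceil N\rceil$ times on the new $\mathcal J(A,h,V)$. Add the returned indices to $C$, and let $b_k$ be the average of their vectors $r_J$.
5. Set $h\leftarrow e^{-\tau}h+(1-e^{-\tau})(r_i-sb_k)$.

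Every recursive call uses fresh randomness.

## Conclusion

The maximum of an arbitrary Gaussian vector can be sampled to any fixed fraction of its width in almost linear time, although sampling the vector itself requires almost quadratically many covariance entries. The result is asymptotic: the constants grow very rapidly with the recursion depth, and we make no claim of practical speed. The guarantee for the maximizer concerns its value, not its law in total variation. Obtaining time $n\,\mathrm{poly}(\ln n,1/\varepsilon)$ and a total variation guarantee remain open.

## Appendix A. Gaussian Tools

### A.1 Review of Standard Inequalities

We use the following facts (Bakry, Gentil, and Ledoux 2014).

- **Concentration.** If $\phi$ is $L$-Lipschitz, then $\mathbb Ee^{\theta(\phi(g)-\mathbb E\phi)}\le e^{\theta^2L^2/2}$.
- **Isoperimetry.** Two quantiles of such a $\phi(g)$ differ by at most $L$ times the difference of the corresponding standard normal quantiles.
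- **Poincaré inequality.** If $\nu\propto e^{-H}$ and $H(x)-|x|^2/2$ is convex, then $\operatorname{Var}_\nu\phi\le\mathbb E_\nu|\nabla\phi|^2$.
- **Langevin contraction.** If also $\nabla H$ is Lipschitz, the diffusion $dx=-\nabla H(x)\,du+\sqrt2\,d\mathcal B$ contracts the 2-Wasserstein distance to $\nu$ by $e^{-u}$ in time $u$.
- **Hypercontractivity.** For $\theta\in(0,1]$, let $T_\theta$ multiply the degree-$k$ Hermite component by $\theta^k$. Then $\|T_\theta\phi\|_{1+\theta^{-2}}\le\|\phi\|_2$.

Since $\ln Z$ is $R$-Lipschitz, for $\theta>0$ we have
$$\operatorname{Var}\ln Z(g)\le R^2,\qquad \mathbb P\big(\pm(\ln Z(g)-F)\ge\theta N\big)\le n^{-\theta^2/(2B)}.\tag{1}$$

### A.2 Three Lemmas

For a probability vector $\pi$, let $M_V(\pi)=\sum_j\pi_j(Q_Vr_j)(Q_Vr_j)^\top$.

**Lemma 1 (Decorrelation).** *If $V$ contains $r_{J_1},\dots,r_{J_k}$, where the indices are independent with law $\pi$, then $\mathbb E\|M_V(\pi)\|\le R^2/\sqrt k$.*

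*Proof.* Let $M=\sum_j\pi_jr_jr_j^\top$ and let $\hat M$ be its empirical version. Since $Q_V\hat MQ_V=0$, we have $\|M_V(\pi)\|\le\|M-\hat M\|_F$. The right side has second moment at most $R^4/k$. ∎

**Lemma 2 (Reweighting).** *Let $q$ be the index law of an $\varepsilon$-sampler. There are a probability vector $\tilde q\le2n^\varepsilon p$, at polynomially small total variation distance from $q$, and weights $\omega_j\ge0$, such that the probability vectors $\tilde G_x(j)\propto\omega_jz_j(x)$ satisfy*
$$\mathbb E\,\tilde G_g=\tilde q,\qquad \mathbb E\,\mathrm{KL}(\tilde G_g\|G_g)\le4\sqrt\varepsilon R^2 .$$

*Proof.* Let $\gamma'=\sum_j(q_j-n^\varepsilon p_j)_+$, which is polynomially small by (b). Set $\tilde q=\min(q,n^\varepsilon p)+\gamma'p$ and $\Gamma=2n^\varepsilon$. Then $\tilde q\le\Gamma p$, and its distance from $q$ is at most $\gamma'$.

For $\lambda$ indexed by the support of $\tilde q$, put $L_\lambda(x)=\ln\sum_je^{\lambda_j}G_x(j)$. The function $\mathbb EL_\lambda(g)-\langle\tilde q,\lambda\rangle$ is unchanged by adding a constant to $\lambda$. It is at least $\max_j\lambda_j-\langle\tilde q,\lambda\rangle$ minus a constant, so it attains its minimum. Take a minimizer, and set $\omega_j=e^{\lambda_j}$ on the support and $\omega_j=0$ elsewhere. Stationarity gives $\mathbb E\tilde G_g=\tilde q$, and hence
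$$\mathbb E\,\mathrm{KL}(\tilde G_g\|G_g)=\langle\tilde q,\lambda\rangle-\mathbb EL_\lambda .$$

Let $\tilde{\mathbb E}$ refer to the law of $(j,g)$ with density $(\tilde q_j/p_j)G_g(j)$ relative to counting measure times Gaussian measure. Its first marginal is $\tilde q$, and its second has density at most $\Gamma$. Since $\tilde{\mathbb E}e^{\lambda_j-L_\lambda(g)}\le\Gamma$, Jensen's inequality gives
$$\langle\tilde q,\lambda\rangle\le\tilde{\mathbb E}L_\lambda+\ln\Gamma .$$
The function $L_\lambda$ is $2R$-Lipschitz. Jensen's inequality and concentration therefore give $\theta(\tilde{\mathbb E}L_\lambda-\mathbb EL_\lambda)\le\ln\Gamma+2\theta^2R^2$ for all $\theta>0$. Optimizing $\theta$ bounds the expected divergence by $\ln\Gamma+2R\sqrt{2\ln\Gamma}\le4\sqrt\varepsilon R^2$. ∎

**Lemma 3 (Smoothing).** *Fix $\tau\in(0,1)$ and $c>0$. Let*
$$y=y_0+\sqrt{1-\tau}\,Q_Vg+\sqrt\tau\,\zeta,$$
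*where $g,\zeta$ are independent standard Gaussians and $y_0,V$ are fixed. Let $\pi_y$ be a probability vector on at most $n^2$ labels, depending measurably on $y$. Let $e_l,e_l'$ be fixed vectors of norm at most $2R$, and put $\Phi(y)=\sum_l\pi_y(l)e_l'e_l^\top$. If*
$$\Big\|\mathbb E\sum_l\pi_y(l)e_le_l^\top\Big\|\le n^{-c},$$
*then $\mathbb E\|\mathbb E_\zeta\Phi(y)\|_F^2$ is polynomially small, with exponent depending only on $c$ and $\tau$.*

*Proof.* Write $y=y_0+(Q_V+\sqrt\tau P_V)g'$, and regard $\Phi$ as a function of the standard Gaussian $g'$. Let $\Phi_k$ be its Hermite components, and set
$$S(\theta)=\mathbb E\langle\Phi,T_\theta\Phi\rangle=\sum_k\theta^k\,\mathbb E\|\Phi_k\|_F^2 .$$
The pair $(g',Q_Vg)$ has the same law as $(\sqrt{1-\tau}\,g+\sqrt\tau\,\zeta,\ Q_Vg)$. In the latter representation, conditioning on all of $g$ can only increase the second moment of a conditional expectation. Hence $\mathbb E\|\mathbb E_\zeta\Phi\|_F^2\le S(1-\tau)$.

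Let $\Theta$ be any of the matrices $e_l'e_l^\top$. By Jensen's inequality,
$$\mathbb E\langle\Theta,\Phi\rangle^2\le4R^2\,\mathbb E\sum_l\pi_y(l)|\Theta e_l|^2\le64R^6n^{-c}.$$
Choose $\theta\in(0,1-\tau]$ with $\kappa=1+\theta^{-2}\ge8/c$. Since $\Phi$ lies in the convex hull of these at most $n^2$ matrices, hypercontractivity gives
$$S(\theta)\le\mathbb E\max_\Theta|T_\theta\langle\Theta,\Phi\rangle|\le n^{2/\kappa}\,8R^3n^{-c/2}\le8R^3n^{-c/4}.$$
Finally, write $1-\tau=\theta^\sigma$ with $\sigma\in(0,1]$. Hölder's inequality gives $S(1-\tau)\le S(\theta)^\sigma S(1)^{1-\sigma}$, and $S(1)\le16R^4$. ∎

## Appendix B. Proof of Theorems

### B.1 Proof of Theorem 1

Choose $\delta\le\varepsilon/19$. For bounded $n$, sample exactly. Otherwise, select $\lceil n^\delta\rceil$ inputs by farthest-point traversal, which takes time $O(n^{1+\delta})$. Let $\rho$ be the covering radius and $V$ the span of the selected vectors. These vectors are $\rho$-separated, so $W\ge c_0\rho\sqrt{\delta N}$. Also $|Q_Vv_j|\le\rho$ for all $j$.

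Draw $P_Vg$ and condition on it. If $\rho=0$, this determines $X$. Otherwise, put $\beta=R/\rho$ and form the instance
$$a_j=\beta(\mu_j+\langle v_j,P_Vg\rangle),\qquad r_j=\beta Q_Vv_j .$$
Then $z_j(g)=e^{\beta X_j}$. Choose the constant $B$ so large that
$$N/\beta\le W/(c_0\sqrt{\delta B})\le\varepsilon^2W/4 .$$
Run the sampler of Theorem 5 with accuracy $\min(\delta,(4B)^{-2})$, and return $Y=\hat F/\beta$ and $J$. The total time is $O(n^{1+19\delta})$.

Take $\tilde G$ from Lemma 2 and draw $\tilde J\sim\tilde G_g$. Since $\tilde J$ has law $\tilde q$, we can couple the output with $(g,\tilde J)$ so that $J=\tilde J$ w.h.p. The entropy of $\tilde G_g$ is at most $N$, so
$$\beta\,\mathbb E[\max_jX_j-X_{\tilde J}]\le\mathbb E[-\ln G_g(\tilde J)]\le\mathbb E\,\mathrm{KL}(\tilde G_g\|G_g)+N\le2N .$$
By Markov's inequality, $\max_jX_j-X_{\tilde J}>\varepsilon W$ has probability at most $\varepsilon/2$.

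By (a) and (1), $|\hat F-\ln Z(g)|\le N$ w.h.p. Since $0\le\ln Z(g)-\beta\max_jX_j\le N$, this gives $|Y-\max_jX_j|\le2N/\beta\le\varepsilon W$. ∎

### B.2 Proof of Theorem 2

For part 1, replace $v_j$ by $v_j-v_1$. This preserves $W$ and the expected maximum, and each new entry needs four queries. The maximum now has variance at most $\max_j|v_j-v_1|^2\le2\pi W^2$. By Chebyshev's inequality, the mean of $k=\lceil200/\varepsilon^2\rceil$ exact samples is within $\varepsilon W/2$ of its expectation with probability at least $0.87$. Replace these samples by outputs of Theorem 1 with parameter $\min(\varepsilon/6,1/(10k))$. With probability at least $0.9$, each changes by at most $\varepsilon W/6$.

For part 2, use the $2n$ variables $\pm(X_j-\mu_j)/\sqrt{K_{jj}}$. Their maximum is 1-Lipschitz in $g$, and $c_\alpha\ge c_{1/2}\ge0.67$. Their width is therefore at most $c_{1/2}+1\le3c_\alpha$. By isoperimetry and Hoeffding's inequality, the empirical quantile of $k=k(\varepsilon,\alpha)$ exact samples is within $\varepsilon c_\alpha/2$ of $c_\alpha$ with probability at least $0.9$. The same replacement as above moves it by at most $\varepsilon c_\alpha/2$ with probability at least $0.9$. ∎

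### B.3 Proof of Theorem 3

**Part 1.** On $K=0$, the algorithm returns zero with probability at least $3/4$. With fewer than $n/4$ queries, it reads some diagonal entry with probability below $1/4$. Setting that entry to one makes $W>0$, yet the answer is still zero with probability above $1/2$.

**Part 2.** Run the algorithm on the identity matrix, whose width is $(1+o(1))\sqrt{2N}$. If it makes $T\le n^{2-8\varepsilon}$ queries, the graph of queried off-diagonal pairs has a proper coloring with at most $1+\sqrt{2T}$ colors. Give each color one independent standard normal value. The resulting covariance gives the same answers, and its width is at most $(1-2\varepsilon+o(1))\sqrt{2N}$. Since $(1+\varepsilon)(1-2\varepsilon)<1-\varepsilon$, no estimate is correct for both.

**Part 3.** Give the indices independent uniform colors $\chi_j\in\{1,\dots,n\}$, and set $X_j=g_{\chi_j}$. Then $W\le\lambda:=\sqrt{2N}$. Call an index *matched* if it appears in an off-diagonal query with answer one.

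Any procedure with $T$ queries matches at most $8T/n$ indices in expectation. To see this, disclose an index's color once it is matched or has appeared in $n/2$ queries. Given the history and all other colors, an undisclosed color is uniform on at least $n/2$ values. An off-diagonal query involving it is thus positive with probability at most $2/n$. Each of the two disclosure rules accounts for at most $4T/n$ indices in expectation.

Suppose that $\hat X$ is produced with at most $n^{2-50\varepsilon^2}$ queries. Let $D=\{j:\hat X_j\ge6\varepsilon\lambda\}$. If $|D|\le n^{1-25\varepsilon^2}$, also query all pairs in $D$. This procedure matches at most $16n^{1-50\varepsilon^2}$ indices in expectation.

By Gaussian tail estimates, with probability $1-o(1)$ at most $n^{1-25\varepsilon^2}$ indices have $X_j\ge5\varepsilon\lambda$. With probability $1-o(1)$, a constant fraction of the colors are used at least twice, and $n^{1-49\varepsilon^2-o(1)}$ of these have value at least $7\varepsilon\lambda$. When $\|\hat X-X\|_\infty\le\varepsilon W$ also holds, every index of these colors is matched. This happens with probability at least $1/2$, contradicting the expectation bound. ∎

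### B.4 Proof of Theorem 4

Choose $\tau$ with $13B\tau^{1/4}\le\eta/20$. Set $k_*=\lceil\tau^{-2}\rceil$ and $\varepsilon_1=\min(\eta/10,\delta)$. The constant $\varepsilon_2\le\min(\varepsilon_1,\tau)$ is fixed below.

**Reduction to means.** The function $f(x)=\ln(e^t+Z(x))$ is convex and $R$-Lipschitz, with L. Let
$$\nu_s(dx)\propto e^{-|x-r_i|^2/2-sf(x)}dx,\qquad \psi(s)=\mathbb E_{\nu_s}f .$$
A Gaussian change of variables, followed by differentiation of $\ln\mathbb Ee^{-sf(g+r_i)}$ in $s$, gives
$$\ln p_i^t=a_i+\tfrac12|r_i|^2+\ln\mathbb Ee^{-f(g+r_i)}=a_i+\tfrac12|r_i|^2-\int_0^1\psi(s)\,ds .$$
By the Poincaré inequality, $|\psi'(s)|=\operatorname{Var}_{\nu_s}f\le R^2$. A Riemann sum with $\lceil2B/\eta\rceil$ nodes therefore has error at most $\eta N/2$.

It suffices to show that Algorithm 2 returns $\psi(s)$ to within $\eta N/2$ with probability $3/4$. Taking the median of $O(N)$ runs at each node then gives the stated failure probability.

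**Size and cost.** Since $|C|=O(N)$, we have $|A|\le\min(m+1,n^{(\ell-1)\delta})$. All recursive calls are therefore valid. Over all runs, the cost is $O(N^2mn^{5\varepsilon_1})\le mn^\eta$ steps.

**The conditional law.** Think of the whole process $\xi$ as drawn in advance. The algorithm's choices depend only on the part already revealed and on independent coins. By induction, $Q_V\xi$ is conditionally a stationary Ornstein–Uhlenbeck process on $V^\perp$. New orthonormal directions can thus be simulated by independent scalar processes.

In round $k$, let $\zeta$ be an independent standard Gaussian, and define
$$y=\sqrt{1-\tau}\,\xi_{k\tau}+\sqrt\tau\,\zeta,\qquad \varphi(y)=\ln\sum_{j\in A}z_j(y+h),\qquad \bar\varphi(d)=\mathbb E_\zeta\varphi(y+d).$$
Let $G_y^A(j)\propto z_j(y+h)$ on $A$. Given the revealed information, $y$ has mean $\sqrt{1-\tau}P_V\xi_{k\tau}$ and covariance $Q_V+\tau P_V$. Hence the quantities $F$ and $p$ of $\mathcal J(A,h,V)$ are the conditional means of $\varphi(y)$ and $G_y^A$. Unconditionally, $y$ is standard Gaussian.

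**The effect of line 3.** Condition on the history before a round $k<k_*$. Let $V,V'$ be the subspaces before and after line 3, and let $p,p'$ belong to the corresponding instances. Let $q,q'$ be the index laws of the samplers in lines 3 and 4.

By (b), $p$ is at most $n^{\varepsilon_1}q$ plus a nonnegative vector of polynomially small mass $\gamma$. Lemma 1 gives
$$\mathbb E\|M_{V'}(p)\|\le R^2(n^{-\varepsilon_1}+\gamma).$$
By Markov's inequality, $\|M_{V'}(p)\|$ is polynomially small w.h.p. Condition on such a $V'$, which does not change the law of $y$. Apply Lemma 3 to $\Phi(y)=M_{V'}(G_y^A)$, with $e_j=e_j'=Q_{V'}r_j$.

The matrix $M_{V'}(p')$ is the conditional mean of $\mathbb E_\zeta\Phi(y)$ given $P_{V'}\xi$. Jensen's and Markov's inequalities therefore give a constant $c_1>0$ such that, w.h.p.,
$$\|M_{V'}(p')\|\le n^{-c_1}.\tag{2}$$
These estimates are uniform in the history, so $c_1$ does not depend on $\varepsilon_2$. Fix $\varepsilon_2=\min(\varepsilon_1,\tau,c_1/3)$.

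**An approximate subgradient.** We claim that
$$\mathbb E\sup_{|d|\le2R}\big[\bar\varphi(0)+\langle b_k,d\rangle-\bar\varphi(d)\big]\le4\sqrt\tau R^2+O(R).\tag{3}$$
The supremum is at most $4R^2$, so failure of (2) contributes $o(1)$. Condition on the information after line 3, and assume (2).

Apply Lemma 2 to $q'$, obtaining $\tilde q$ and a reweighting $\tilde G_y$ of $G_y^A$. Then
$$\|M_{V'}(\tilde q)\|\le2n^{\varepsilon_2-c_1}\le n^{-c_1/2}.$$
Put $w(y)=\sum_j\tilde G_y(j)r_j$. Jensen's inequality gives, for every $d$,
$$\varphi(y+d)-\varphi(y)=\ln\sum_jG_y^A(j)e^{\langle r_j,d\rangle}\ge\langle w(y),d\rangle-\mathrm{KL}(\tilde G_y\|G_y^A).$$
Thus the supremum in (3) is at most
$$\mathbb E_\zeta\mathrm{KL}(\tilde G_y\|G_y^A)+2R\,|b_k-\mathbb E_\zeta w(y)|.$$
The first term has mean at most $4\sqrt\tau R^2$ by Lemma 2.

For the second term, $\mathbb E_\zeta w(y)$ has mean $\bar w=\sum_j\tilde q_jr_j$. Its Jacobian in the unrevealed Gaussian coordinates is
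$$\sqrt{1-\tau}\ \mathbb E_\zeta\sum_{j,l}\tilde G_y(j)\tilde G_y(l)\,(r_j-r_l)(Q_{V'}r_j)^\top .$$
Lemma 3 applies with labels $(j,l)$, because the matrix in its hypothesis is $M_{V'}(\tilde q)$. The Poincaré inequality, summed over coordinates, then gives $\mathbb E|\mathbb E_\zeta w(y)-\bar w|^2=o(1)$. Also $\mathbb E|b_k-\bar w|\le R/\sqrt N+o(1)=O(1)$, since $b_k$ averages $\lceil N\rceil$ independent draws from $q'$. This proves (3).

**Localization.** At all times, $h=r_i-\sum_{j\in C}c_jr_j$ with $c_j\ge0$ and $\sum_jc_j\le1$. Consequently $|\langle r_l,h\rangle|\le2$ for $l\notin A$. Since $\star\in A$ and $t\ge F$,
$$0\le f(y+h)-\varphi(y)\le\ln\big(1+e^{2-t}Z(y)\big)\le3+|\ln Z(y)-F|.\tag{4}$$
By (1), the right side has unconditional mean $O(R)$. The first inequality holds at every argument, including $y+d$.

Extend the shift to continuous time by $\dot h_u=r_i-h_u-sb_k$ on $[k\tau,(k+1)\tau]$, and put $x_u=\xi_u+h_u$. Then $|h_u-r_i|\le R$ and $|\dot h_u|\le2R$. On this interval define
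$$E_u=\mathbb E_\zeta\max_{j\in I}|\langle r_j,\,y+h_{k\tau}-x_u\rangle| .$$
The Gaussian vector $y-\xi_u$ is centered, with variance at most $4\tau$ in each direction. Hence
$$\mathbb EE_u\le2\sqrt\tau R\sqrt{2\ln(2n)}+2\tau R^2\le6\sqrt\tau R^2.\tag{5}$$
For every $d$, we have $|f(x_u+d)-\mathbb E_\zeta f(y+h_{k\tau}+d)|\le E_u$. Combining (3), (4) and (5), the nonnegative quantity
$$\Delta_u=\sup_{|d|\le2R}\big[f(x_u)+\langle b_k,d\rangle-f(x_u+d)\big]$$
satisfies $\mathbb E\Delta_u\le16\sqrt\tau R^2+O(R)\le17\sqrt\tau R^2$.

**Comparison with the diffusion.** Let $h_0^*=r_i$ and
$$\dot h_u^*=r_i-h_u^*-s\nabla f(\xi_u+h_u^*).$$
The Hessian of $f$ has norm at most $R^2$, so this equation has a unique solution. The process $x_u^*=\xi_u+h_u^*$ is the Langevin diffusion for $\nu_s$, and $|h_u^*-r_i|\le R$.

Its law stays within Wasserstein distance $R$ of its initial law, and converges to $\nu_s$. The initial distance to $\nu_s$ is therefore at most $R$, and the distance at time $u$ is at most $e^{-u}R$. With the Poincaré inequality, this yields
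$$\mathbb E|f(x_u^*)-\psi(s)|\le e^{-u}R^2+R.\tag{6}$$

Set $d_u=h_u^*-h_u$, so that $d_0=0$ and $|d_u|\le2R$. By convexity, $\langle\nabla f(x_u+d_u),d_u\rangle\ge f(x_u+d_u)-f(x_u)$. Hence
$$\frac12\frac{d}{du}|d_u|^2=-|d_u|^2+s\langle b_k-\nabla f(x_u+d_u),d_u\rangle\le-|d_u|^2+\Delta_u .$$
Integrating gives $\mathbb E|d_u|^2\le17\sqrt\tau R^2$, and so
$$\mathbb E|f(x_u)-f(x_u^*)|\le5\tau^{1/4}R^2.\tag{7}$$

At the last round, $u=k_*\tau\ge1/\tau$. Let $F_*$ be the conditional mean of $\varphi(y)$ there. By (1), $\mathbb E|F_*-\varphi(y)|\le R$. Together with (4)–(7), this gives
$$\mathbb E|F_*-\psi(s)|\le\big(6\sqrt\tau+5\tau^{1/4}+e^{-1/\tau}\big)R^2+O(R)\le13\tau^{1/4}R^2\le\eta N/20 .$$
Thus $|F_*-\psi(s)|\le\eta N/4$ with probability at least $4/5$. The returned value is within $\varepsilon_1N\le\eta N/10$ of $F_*$ w.h.p., which completes the proof. ∎

### B.5 Proof of Theorem 5

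For $\ell=1$, sample the instance exactly. Return $\hat F=\ln Z(g)$ and $J\sim G_g$. Then $q=p$, and (a) follows from (1).

Let $\ell\ge2$, and assume the result for $\ell-1$ at every accuracy. We first analyze Algorithm 1 without its step budget.

**Conditioning.** Let $\pi$ be uniform on $I$. By Lemma 1 and Markov's inequality, $\|M_V(\pi)\|\le n^{-2\delta}/R^2$ w.h.p. On this event, for every $i$,
$$\sum_j\langle Q_Vr_i,Q_Vr_j\rangle^2\le mn^{-2\delta}\le n^{(\ell-2)\delta}.$$
The new instance and all its subinstances then satisfy the neighbor bound of Theorem 4.

Given $V$, the new $p$ has the old $p$ as its mean. The new $F$ is an $R$-Lipschitz function of $P_Vg$ with the old $F$ as its mean, so they differ by at most $\varepsilon N/2$ w.h.p. Property (b) is preserved by averaging. It therefore suffices to prove (b), and (a) with error $\varepsilon N/2$, for a fixed new instance satisfying the neighbor bound. From now on $F$ and $p$ refer to that instance.

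**One trial.** Call a level *valid* if $t\ge F$. Deleting indices decreases $F$, so Theorem 4 applies at every stage of a trial at a valid level.

The exact quantities being estimated decrease with $k$ and end at $p_i^t$. Imagine computing all the estimates, independently of $U$. Given the ordering, they are all accurate with probability at least $1-n^{-2}$. Writing $p^t(D)=\sum_{j\in D}p_j^t$, we obtain
$$\frac{n^{-\eta}p^t(D)}{2m}\le\mathbb P(\text{the trial accepts an index in }D)\le\frac{n^\eta p^t(D)+n^{-1}}{m}.\tag{8}$$

Given the set of the first $m_k$ indices, $i$ is uniform in that set. The exact quantity at stage $k$ therefore has mean at most $1/m_k$. Stage $k+1$ is reached with probability at most $2n^\eta/m_k$, and costs at most $2m_kn^\eta$ steps. A trial thus has expected cost $O(Nn^{2\eta})$.

**The stopping level.** Jensen's inequality gives
$$\max_ja_j\le F\le\max_ja_j+N+R^2/2 .$$
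The scan therefore starts above $F+N$ and contains $O(N)$ valid levels.

By Cantelli's inequality and (1), $\mathbb P(\ln Z(g)\ge F-1)\ge1/(1+R^2)$. At the lowest valid level we have $t<F+1$, and hence $p^t(I)\ge((1+e^2)(1+R^2))^{-1}$. By (8), the algorithm stops at a valid level w.h.p.

If $t\ge F+\varepsilon N/4$, then (1) gives
$$p^t(I)\le n^{-\varepsilon/8}+n^{-\varepsilon^2/(128B)}.$$
Since $3\eta=\varepsilon^2/(200B)$, (8) shows that stopping at any such level has polynomially small probability. This proves (a).

**The returned index.** Sum the upper bound in (8) over all valid trials and use $p^t\le p$. This bounds $q(D)$ by $O(Nn^{3\eta})p(D)$ plus a polynomially small term, proving the first inequality in (b).

For the second, let $t_1$ be the lowest level that is at least $F+\varepsilon N/4$. Every trial at this level is reached with probability at least $1/2$. By (8),
$$q(D)\ge\tfrac14n^\eta p^{t_1}(D)\ge p^{t_1}(D).$$
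By (1), $\ln Z(g)\ge F-\varepsilon N/4$ w.h.p. On this event,
$$\frac{z_j}{Z}\le\big(1+e\,n^{\varepsilon/2}\big)\frac{z_j}{e^{t_1}+Z}.$$
Summing over $j\in D$ and taking expectations proves the second inequality.

**The budget.** The expected work at valid levels is $O(N^2mn^{4\eta})$. By Markov's inequality, the budget $mn^\varepsilon$ is exceeded with polynomially small probability. Enforcing it therefore preserves (a) and (b). ∎

## Appendix C. Computational Cost

It remains to justify the cost of a step. Call an index a *pivot* if its vector is added to a subspace $V$, either in Appendix B.1 or in one of the two algorithms. The recursion has depth at most $1/\delta$, so the calls active at any one time have $O(n^{6\delta})$ pivots in total. Let $\mathcal U$ be the span of their original vectors $v_j$.

Every vector in a current instance is either zero or $\Lambda v_j$, where the linear map $\Lambda$ sends $\mathcal U$ into itself and equals $\beta$ times the identity on $\mathcal U^\perp$. This holds initially. It is preserved because $\Lambda v_j-\beta v_j\in\mathcal U$, so each new $V$ lies in the enlarged pivot span, and each update multiplies $\Lambda$ by $Q_V$ or $Q_V+\sqrt\tau P_V$.

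Store $\Lambda|_{\mathcal U}$, the subspaces and the revealed Gaussian coordinates in an orthonormal basis of $\mathcal U$, obtained from the pivots' Gram matrix. The coordinates of $P_{\mathcal U}v_j$ are determined by the entries of $K$ between $j$ and the pivots, and
$$\langle Q_{\mathcal U}v_i,Q_{\mathcal U}v_j\rangle=K_{ij}-\langle P_{\mathcal U}v_i,P_{\mathcal U}v_j\rangle .$$
Each step thus reduces to linear algebra on matrices of order $O(n^{6\delta})$, and takes $O(n^{18\delta})$ operations and queries.
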